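# On the Hitting Times of Random Walks That Improve Themselves on the Fly

Claude

*Autonomous unpublished manuscript*

***Abstract*—Moving probability from self-transitions to edges, with the stationary distribution fixed, makes a reversible Markov chain better in the Peskun ordering and never increases its commute times. We ask what happens when such improvements are made during the walk and depend on its trajectory. On a graph with $n$ nodes, we show that the expected hitting and cover times are at most $O(\sqrt n)$ times the largest commute time of the initial chain. This is tight: on an infinite family of graphs, every agent that greedily removes the self-transitions of the Metropolis-Hastings (MH) chain as it walks is slowed down by a factor of order $\sqrt n$. We then determine the worst case in terms of $n$ alone for the MH chain with uniform target and simple random walk proposals, whose hitting times are $O(n^2)$. Over all graphs and all trajectory-dependent Peskun improvements, the worst expected hitting and cover times are $n^{7/3+o(1)}$. If improvements take effect only when the agent is at one fixed node, the usual hitting and cover time bounds hold up to a constant factor.**

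## I. Introduction

**Motivation:** Lee and Eun [1] improve the MH chain on a graph by working on its *fat* edges, those whose two ends both have a positive self-transition probability. Raising the transition probabilities across a fat edge gives a Peskun-better chain with the same stationary distribution. A chain is Peskun-optimal exactly when no fat edge is left [1, Lemma 3].

At the end of [1, Section V] they sketch a version that needs no communication between nodes. The walking agent tunes the edges around its current position, and the chain is optimal once every node has been visited. They do not estimate how long this takes.

Every matrix used by this agent is at least as good as the MH matrix, so one might expect the agent to be about as fast as the MH walk, or faster. But the Peskun ordering compares fixed matrices, whereas the agent's matrix is correlated with its position. This raises our question: *can a walk become slower by improving its own transition matrix, and if so, by how much?*

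**Related Work:** The MH walk with uniform target and simple random walk proposals has hitting times $O(n^2)$ and cover time $O(n^2\log n)$ [2]. Bounds of this kind survive changes that ignore the trajectory. For a deterministic sequence of lazy irreducible reversible chains with a common stationary distribution, the maximal hitting time is at most a constant times that of the worst chain in the sequence [3]. Recurrence and transience criteria for deterministic increasing conductances are proved in [4].

Trajectory-dependent changes behave differently. Amir, Benjamini, Gurel-Gurevich and Kozma [5] treat monotone changes on trees, and make the walk on $\mathbb Z^2$ transient by raising conductances adaptively. Their example uses the one-time pushes of excited random walk [6], an idea that also underlies our lower bounds. Park and Ray [7] treat recurrence on general graphs under summable changes of resistance. Tails of the edge cover time of once-reinforced walk on finite graphs are studied in [8].

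Closest in method is the work of Bou-Rabee and Peres [9] on the range of once-reinforced walk on $\mathbb Z^d$. They control the changes of an exit time function by applying the Cauchy–Schwarz inequality to a telescoping energy and a sum of resistances, and then use an exponential supermartingale. Section III applies the same scheme to arbitrary increasing conductances on arbitrary graphs. For the MH chain it gives $O(n^{5/2})$, which turns out not to be the true order. We are not aware of earlier sharp bounds for trajectory-dependent Peskun improvements.

**Contributions:** Let $\tau$ be the largest commute time of the initial chain.

- For any reversible chain and any tuning rule, the expected hitting and cover times are $O(\sqrt n\,\tau)$ (Theorem 1). Postponing updates until the agent returns to a fixed node removes the factor $\sqrt n$ (Corollary 1).
- The greedy agent, our formalization of the sketch in [1], can need $\Omega(\sqrt n\,\tau)$ steps to hit a node, however it chooses among fat edges (Theorem 2).
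- Starting from the MH chain with uniform target and simple random walk proposals, the expected cover time is $O(n^{7/3})$ under every tuning rule (Theorem 3). Some rule, which is not greedy, has expected hitting time $n^{7/3-o(1)}$ (Theorem 4).

## II. Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and degrees $d_i$. A *chain on $G$* is a transition matrix $\mathbf P$ whose positive off-diagonal entries correspond exactly to the edges. All chains are reversible with respect to a fixed distribution $\boldsymbol\pi$. Aperiodicity is not needed. The Peskun ordering $\mathbf P\preceq\mathbf P'$ means that $P_{ij}\le P'_{ij}$ for all $i\ne j$ [10]. We write $\mathbf P^{\rm mh}$ for the MH chain with uniform target and simple random walk proposals:
$$P^{\rm mh}_{ij}=1/\max\{d_i,d_j\},\qquad (i,j)\in\mathcal E .$$

Put $\mu=n\boldsymbol\pi$ and give edge $(i,j)$ the conductance $c_{ij}=\mu_iP_{ij}$. For uniform $\boldsymbol\pi$, conductances are just transition probabilities. Let $L$ be the weighted Laplacian and $R$ the effective resistance. For nonempty $B\subseteq\mathcal N$, let $g^B$ be the inverse of the restriction of $L$ to $\mathcal N\setminus B$, extended by zero. Then $g^B_x=g^B(x,\cdot)$ is the voltage of the unit current from $x$ to $B$. We use the following standard facts [11].

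- The mean hitting time of $B$ from $x$ is $\sum_y g^B(x,y)\mu_y$, and $0\le g^B(x,y)\le g^B(x,x)=R(x,B)$.
- Raising conductances decreases $g^B$ in the positive semidefinite order, and so decreases all effective resistances.
- A unit current carries at most one unit on each edge. A unit current between two nodes creates a voltage difference of at most $R(y,z)$ between any $y$ and $z$.

The largest commute time of $\mathbf P$ is $\tau=n\max_{x,y}R(x,y)$. By the first two facts, *every fixed chain $\mathbf P'\succeq\mathbf P$ has all its mean hitting times at most $\tau$.* The degrees along a shortest path sum to at most $3n$, so for $\mathbf P^{\rm mh}$ we have
$$R(x,y)\le 6n,\qquad \tau\le 6n^2. \tag{1}$$

## III. Self-Tuning Walks: A General Bound

*Definition 1:* A *self-tuning walk* from $\mathbf P$ is a process $(X_t,\mathbf P_t)_{t\ge0}$, adapted to a filtration $(\mathcal F_t)$, in which the $\mathbf P_t$ are $\boldsymbol\pi$-reversible chains on $G$ and
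$$\mathbf P=\mathbf P_{-1}\preceq\mathbf P_0\preceq\mathbf P_1\preceq\cdots,\qquad \mathbb P\{X_{t+1}=j\mid\mathcal F_t\}=P_t(X_t,j).$$
It is *local* if only edges at $X_t$ change between $\mathbf P_{t-1}$ and $\mathbf P_t$. It is *greedy* if it is local and no edge at $X_t$ is fat for $\mathbf P_t$. □

Let $T_a$ be the hitting time of $a$, and let $T_{\rm cov}=\max_aT_a$. An edge that is not fat never becomes fat, so a greedy walk has a Peskun-optimal matrix at time $T_{\rm cov}$.

*Remark 1:* Any self-tuning walk can be made local without changing its trajectory. It suffices to postpone each increase until the walk is next at an end of the edge concerned. □

For a target $a$, let $g_t$ denote $g^{\{a\}}$ for the chain $\mathbf P_t$, and let $h_t=g_t\mu$ be the corresponding mean hitting time function. Then $0\le h_t\le\tau$. Put
$$\Delta_t=|h_t(X_t)-h_{t-1}(X_t)|.$$
The next lemma is a variant of [9, Lemma 5.1].

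*Lemma 1:* If $\sum_{t\ge1}\Delta_t\le\Gamma$ almost surely for every target $a$, then
$$\mathbb E\{T_a\}\le\tau+\Gamma,\qquad \mathbb E\{T_{\rm cov}\}\le2\Gamma+2\tau\ln(2n).\qquad\square$$

*Proof:* Let $A_t=\Delta_1+\dots+\Delta_t$. If $X_t\ne a$, then $\mathbb E\{h_t(X_{t+1})\mid\mathcal F_t\}=h_t(X_t)-1$. Hence $h_t(X_t)+t-A_t$, stopped at $T_a$, is a supermartingale. This gives the first bound.

For the second, put $u_t=1+h_t/\tau\in[1,2]$. If $X_t\neq a$, then
$$\mathbb E\{u_t(X_{t+1})\mid\mathcal F_t\}=u_t(X_t)-1/\tau\le u_t(X_t)e^{-1/(2\tau)}.$$
Also $u_{t+1}(X_{t+1})\le u_t(X_{t+1})e^{\Delta_{t+1}/\tau}$. Thus $u_t(X_t)e^{t/(2\tau)-A_t/\tau}$, stopped at $T_a$, is a supermartingale, and $\mathbb E\{e^{T_a/(2\tau)}\}\le2e^{\Gamma/\tau}$. Summing over $a$ gives $\mathbb E\{e^{T_{\rm cov}/(2\tau)}\}\le2ne^{\Gamma/\tau}$, and Jensen's inequality finishes the proof. ■

*Theorem 1:* Suppose that a self-tuning walk changes its matrix only at times when $X_t$ lies in a fixed set $S\subseteq\mathcal N$. Then, from any starting node,
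$$\mathbb E\{T_a\}\le\big(1+\sqrt{|S|}\big)\tau,\qquad \mathbb E\{T_{\rm cov}\}\le2\big(\sqrt{|S|}+\ln (2n)\big)\tau .$$
In particular, every self-tuning walk has $\mathbb E\{T_{\rm cov}\}=O(\sqrt n\,\tau)$. □

*Proof:* The matrix $W_t=g_{t-1}-g_t$ is positive semidefinite, and it vanishes unless $X_t\in S$. Hence
$$\Delta_t^2=(W_t\mu)(X_t)^2\le\Big(\sum_{x\in S}W_t(x,x)\Big)\,\mu^{\mathsf T}W_t\mu .$$
Both factors telescope in $t$, and all entries of $g_0$ are at most $\tau/n$. By the Cauchy–Schwarz inequality,
$$\sum_{t\ge1}\Delta_t\le\big(|S|\tau/n\big)^{1/2}(n\tau)^{1/2}=\sqrt{|S|}\,\tau .$$
Now apply Lemma 1. ■

*Corollary 1 (Deferred tuning):* Let the agent make its greedy updates on a shadow copy of the matrix, and replace the working matrix by this copy whenever it is at a fixed home node. Then $\mathbb E\{T_a\}\le2\tau$ for all $a$. The graph is covered, and the working matrix is Peskun-optimal, after an expected $O(\tau\log n)$ steps. □

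*Proof:* Apply Theorem 1 with $|S|=1$. The copy is Peskun-optimal at time $T_{\rm cov}$, and the next visit home takes at most $\tau$ further steps in expectation. ■

## IV. Main Results

From now on $\boldsymbol\pi$ is uniform and the initial chain is $\mathbf P^{\rm mh}$.

### A. Greedy Tuning Can Cost the Full Factor $\sqrt n$

A greedy agent settles the transition probabilities out of a node before it first leaves that node. Only the order of its first visits can therefore affect the matrix. This is already enough to attain the bound of Theorem 1.

*Theorem 2:* There is an infinite family of graphs, each with a starting node and a target $a$, on which every greedy walk from $\mathbf P^{\rm mh}$ satisfies $\mathbb E\{T_a\}=\Omega(\sqrt n\,\tau)$. □

*Proof:* **The graph.** Let $D$ be a large multiple of 3, and put $k=2D(D+1)/3$. Take disjoint independent sets $H_0,\dots,H_k$ of $D$ nodes each, called *hubs*. For $1\le i\le k$, *bundle* $i$ consists of $k$ disjoint *gadgets*. A gadget is a path $u$–$w$–$v$ in which $u$ is joined to all of $H_{i-1}$, and $v$ to all of $H_{i-1}\cup H_i$.

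Add $k$ extra nodes joined to all of $H_0$, and $2k$ extra nodes joined to all of $H_k$. Every hub node then has degree $3k$, and $n=\Theta(k^2)$. The walk starts in $H_0$, and $a\in H_k$.

Hub nodes have maximum degree, so they move to a uniform neighbor and have no self-transition. A node joined to a hub has total conductance
$$\eta=\frac D{3k}=\frac1{2D+2}$$
to it. The edges $uw$ and $wv$ have conductances $2\eta$ and $\eta'=1/(2D+1)>\eta$.

Two nodes of one hub have $3k$ common neighbors, so they are at resistance at most 2. A unit flow spread evenly over the hub nodes and the $v$-nodes has energy $2/(k\eta)$ per bundle. Any other node can send a unit flow to the uniform distribution on a hub with energy $O(1/\eta)$. Therefore
$$\tau=O(k^2/\eta). \tag{2}$$

**One gadget.** Call a gadget *fresh* until it is entered, and *settled* afterwards. In a fresh gadget, $u$ has self-transition probability $1-3\eta$, while $w$ and $v$ have the smaller value $1-2\eta-\eta'$. The walk enters at $u$ or $v$, where the only fat edge leads to $w$. Every greedy rule must move all the self-transition probability of $w$ to that edge. After this nothing in the gadget can change.

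For a gadget in bundle $i$, let $f$ be the sum, over entry at $u$ and entry at $v$, of the probability of leaving into $H_i$. Let $b$ be the probability of leaving into $H_{i-1}$ after entry at $v$. For a settled gadget $f=b$, since both equal its effective conductance between the two hubs divided by $\eta$.

Measure conductances in units of $\eta$ and let $D\to\infty$. The three links to hubs have conductance 1. The edges $uw$ and $wv$ have limiting conductances 2 and 1, except that the raised one becomes a short circuit. The limiting values are as follows.

| State | Exit into $H_i$ from $u$ | Exit into $H_i$ from $v$ | $f$ | $b$ |
|---|---|---|---|---|
| $uw$ raised | $1/5$ | $2/5$ | $3/5$ | $3/5$ |
| $wv$ raised | $1/4$ | $3/8$ | $5/8$ | $5/8$ |
| fresh | $1/5$ | $3/8$ | $23/40$ | $25/40$ |

A fresh gadget thus pushes the walk backwards. Give a settled gadget the weight $f$ and a fresh one the weight $3/5$. Let $C_i$ be the current total weight of bundle $i$. For large $D$ we have $k/2\le C_i\le k$, and fresh gadgets satisfy $f\le\frac35-\frac1{50}$ and $b\ge\frac35+\frac1{50}$.

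**A potential.** Observe the walk at its visits to hubs until it reaches $H_k$, which takes finite expected time by Theorem 1. Let $Y$ be the index of the current hub. For $j\le k/2$, put
$$\Psi_j=\sum_{j<i\le Y}1/C_i .$$
Suppose that $j<Y<k$. Let $F$ be the number of fresh gadgets in bundles $Y$ and $Y+1$, and let $p\le2F/(3k)$ be the probability of entering one of them next.

The next hub is $Y+1$ with probability $\sum f/(3k)$, summed over bundle $Y+1$. It is $Y-1$ with probability $\sum b/(3k)$, summed over bundle $Y$. With the weights frozen, the expected change of $\Psi_j$ is therefore at most $-F/(150k^2)$. Settling a gadget changes one term $1/C_i$ by at most $4/k^2$. So the true expected change is at most
$$-\frac{F}{150k^2}+\frac{4p}{k^2}\le-\frac p{200k}. \tag{3}$$
When $Y=j$ the change is at most $2/k$, and when $Y<j$ it is zero.

**Many gadgets get settled.** We have $\Psi_j\le2/k$ at $Y=j+1$, and $\Psi_j\ge1/2$ at $Y=k$. By (3) and optional stopping, each visit to $H_j$ is the last one before $H_k$ with conditional probability at most $4/k$.

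Fix a gadget in bundle $j+1$. Let $m$ be the expected number of visits to $H_j$, before $H_k$ is reached, at which this gadget is fresh. The gadget is still fresh when $H_k$ is reached with probability at most $4m/k$. It is settled by then with probability at least $2m/(3k)$. The latter probability is thus at least $1/7$.

**Counting steps.** Let $j\le k/4$, and let $V_j$ count the visits to $H_j$ before $H_k$ is reached. Gadgets in bundles $i$ with $j+2\le i\le k/2$ can be entered only from hubs with $Y>j$. An expected $\Omega(k^2)$ of them get settled. Summing the expected changes of $\Psi_j$, which starts at zero, gives
$$0\le\frac2k\,\mathbb E\{V_j\}-\frac{\Omega(k^2)}{200k}.$$
Hence $\mathbb E\{V_j\}=\Omega(k^2)$, uniformly in $j\le k/4$.

A node outside the hubs moves to a hub with probability at most $2\eta$. Each of these visits is therefore followed by at least $1/(2\eta)$ expected steps outside the hubs. Thus $\mathbb E\{T_a\}=\Omega(k^3/\eta)$, and (2) completes the proof. ■

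### B. An $O(n^{7/3})$ Bound for Every Tuning Rule

Theorem 1 and (1) give $O(n^{5/2})$. To do better, we use the fact that nodes of large degree form few clusters in the resistance metric. The first lemma is a variant of Foster's theorem on sums of edge resistances (see [11]).

*Lemma 2:* Suppose that the pairs $(y_l,z_l)$, $1\le l\le m$, are joined by edge-disjoint paths, each of total resistance at most $\lambda$. Suppose also that each of these nodes is within effective resistance $r$ of some node of a set $Z$. Then
$$\sum_lR(y_l,z_l)\le\lambda|Z|+4rm.\qquad\square$$

*Proof:* Let $A$ be the square root of the pseudoinverse of $L$, and let $\delta_x$ be the indicator vector of $x$. Put $v_l=A(\delta_{y_l}-\delta_{z_l})$, so that $\|v_l\|^2=R(y_l,z_l)$.

For a unit vector $\omega$, the function $\varphi=A\omega$ has energy $\varphi^{\mathsf T}L\varphi\le1$. Applying the Cauchy–Schwarz inequality along each path gives
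$$\sum_l\langle\omega,v_l\rangle^2=\sum_l(\varphi(y_l)-\varphi(z_l))^2\le\lambda .$$
Let $U$ be the span of $\{A\delta_z:z\in Z\}$, and sum this bound over an orthonormal basis of $U$. The squared projections of the $v_l$ on $U$ then total at most $\lambda|Z|$. Finally, each $v_l$ is within distance $2\sqrt r$ of $U$. ■

*Lemma 3:* For $\mathbf P^{\rm mh}$ and any $D>0$, there is a set $Z$ with $|Z|<2n/D$ such that each node of degree at least $D$ is within resistance $8n/D$ of a node of $Z$. □

*Proof:* Take a maximal set $Z$ of nodes of degree at least $D$ whose pairwise resistances exceed $8n/D$. Suppose that $|Z|\ge2n/D$. Regard each edge inside $Z$ as a path. At each node outside $Z$, pair up its edges into $Z$, leaving at most one over.

This gives at least $(|Z|D-n)/2\ge|Z|D/4$ edge-disjoint paths between distinct nodes of $Z$, each of resistance at most $2n$. The effective resistances between their ends total more than $2n|Z|$. This contradicts Lemma 2 with $r=0$. ■

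*Theorem 3:* Every self-tuning walk from $\mathbf P^{\rm mh}$, on any connected graph with $n$ nodes, has $\mathbb E\{T_{\rm cov}\}=O(n^{7/3})$, with an absolute constant. □

*Proof:* Fix a target $a$, a node $s\neq a$, and a realization of the walk. We show that
$$\sum_{t\ge1}|g_t(X_t,s)-g_{t-1}(X_t,s)|=O(n^{4/3}). \tag{4}$$
Summing over $s$ gives $\Gamma=O(n^{7/3})$ in Lemma 1, which with (1) proves the theorem. Put $\sigma=n^{1/3}$.

**Interpolation.** It suffices to treat a finite time horizon. Pass from each matrix to the next by raising one conductance at a time at unit speed, and let $\theta$ parametrize the whole passage. At parameter $\theta$, let $e$ be the edge being raised, and let $x=X_t$ be the position of the walk at that update.

Write $g=g^{\{a\}}$, and let $\nabla$ denote the difference across $e$. For any fixed set $B$ and vector $\nu$, differentiating the inverse matrix gives
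$$\frac d{d\theta}g^B(y,z)=-\nabla g^B_y\,\nabla g^B_z,\qquad \big(\nabla (g^B\nu)\big)^2=-\frac d{d\theta}\nu^{\mathsf T}g^B\nu. \tag{5}$$
Thus the sum in (4) is at most $\int|\nabla g_x||\nabla g_s|\,d\theta$, and $\int(\nabla g_s)^2d\theta\le6n$.

Call a function of $\theta$ *small* if its square has integral $O(n\sigma^2)$. By the Cauchy–Schwarz inequality, a small part of $\nabla g_x$ contributes $O(n\sigma)=O(n^{4/3})$.

**Nodes near a net.** Call a node *low* if its degree is less than $\sigma$. Let $B$ consist of $a$, $s$, all nodes that are not low, and all components with at least $\sigma$ nodes of the subgraph induced by the low nodes.

In these large components, choose a maximal set of nodes that are pairwise more than $2\sigma$ hops apart in the induced subgraph. Their balls of radius $\sigma$ are disjoint and have at least $\sigma$ nodes each, so at most $\sigma^2$ nodes are chosen. Every node of a large component is within resistance $2\sigma^2$ of a chosen node.

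Add $a$, $s$ and the set from Lemma 3 with $D=\sigma$. We obtain a set $Z$ of size $O(\sigma^2)$ such that each $y\in B$ is within initial resistance $8\sigma^2$ of some $z(y)\in Z$. Now
$$\max_{y\in B}(\nabla g_y)^2\le2\sum_{y\in B}\big(\nabla g_y-\nabla g_{z(y)}\big)^2+2\sum_{z\in Z}(\nabla g_z)^2 .$$
By (5) and (1), the right side has integral at most $16n\sigma^2+12n|Z|$. Hence $\max_{y\in B}|\nabla g_y|$ is small.

By the strong Markov property of the chain frozen at $\theta$, the function $g_x-g_x^B$ is a convex combination of the $g_y$ with $y\in B$. It therefore remains to bound $\int|\nabla g^B_x||\nabla g_s|\,d\theta$.

**The remaining components.** This integrand vanishes unless $x$ lies in a component $C$ of $G-B$ and $e$ has an end in $C$. Such a component has fewer than $\sigma$ nodes, all low. Any two of them are joined inside $C$ by a path of resistance at most $\sigma^2$.

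Let $\kappa_C$ be the current total conductance from $C$ to $B$. Send a unit flow from $x$ through the edges from $C$ to $B$, in proportion to their conductances. By convexity of energy, this gives
$$R(x,B)\le\sigma^2+1/\kappa_C. \tag{6}$$
We split the parameter range into three cases.

*Case 1: $e$ lies inside $C$.* Then $|\nabla g^B_x|\le1/c_e$. The conductance $c_e$ starts at $1/\sigma$ or more, so $\int dc_e/c_e^2\le\sigma$. There are at most $n\sigma$ edges between low nodes, so this part is small.

*Case 2: $e$ joins $C$ to $B$, and $\kappa_C\ge\sigma^{-2}$.* From the moment that $\kappa_C\ge\sigma^{-2}$, each $y\in C$ has $g^B(y,y)\le2\sigma^2$ by (6). By (5), the subsequent integral of $(\nabla g_y^B)^2$ is at most $2\sigma^2$. Summing over all $y$ shows that this part is small too.

*Case 3: $e$ joins $C$ to $B$, and $\kappa_C<\sigma^{-2}$.* Here $d\theta=d\kappa_C$, and $|\nabla g_x^B|\le2/\kappa_C$ by (6). Let $r_C$ be the largest initial resistance between two neighbors of $C$ in $B$. Since $g_s$ is harmonic on $C$, the maximum principle gives $|\nabla g_s|\le r_C$. Writing $\kappa_C^0$ for the initial value of $\kappa_C$, this case contributes at most
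$$2\int_0^{\sigma^{-2}}\Big(\sum_{C:\,\kappa^0_C\le\kappa}r_C\Big)\frac{d\kappa}\kappa . \tag{7}$$

Suppose that $\kappa_C^0\le\kappa\le\sigma^{-2}$. Each edge leaving $C$ then has an end of degree at least $1/\kappa$. This is the end in $B$, because the nodes of $C$ are low. If $r_C>0$, a pair attaining $r_C$ is joined through $C$ by a path of resistance at most $2n+\sigma^2\le3n$. These paths are edge-disjoint for different components, and there are at most $n$ of them. Lemmas 2 and 3 with $D=1/\kappa$ give
$$\sum_{C:\,\kappa^0_C\le\kappa}r_C\le3n\cdot2n\kappa+4\cdot8n\kappa\cdot n=38n^2\kappa .$$
So (7) is at most $76n^2/\sigma^2=76n^{4/3}$, which proves (4). ■

### C. The Exponent $7/3$ Is Optimal

*Theorem 4:* For every $\varepsilon>0$ and all large $n$, there are a connected graph with $n$ nodes, a target $a$, and a deterministic local tuning rule from $\mathbf P^{\rm mh}$ such that $\mathbb E\{T_a\}\ge n^{7/3-\varepsilon}$ from some starting node. □

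The construction uses $\sigma^2$ *pumps* per stage, where $\sigma$ is slightly smaller than $n^{1/3}$. A pump can hold the walk back for about $\sigma^5$ steps. A tree of *valves* puts the pumps in the way of the walk one after another.

*Proof:* By Remark 1 we may ignore locality. Fix an integer $d$ with $7d/(3d+3)>7/3-\varepsilon$, and let $k$ be large in terms of $d$. Put
$$\sigma=k^d,\quad M=100\sigma^3,\quad K=320d,\quad s_j=\sigma(Kk)^{j-1},\quad \Lambda=\lceil8\log_2\sigma\rceil .$$

**The graph.** We first define rooted graphs $\mathcal T_0,\dots,\mathcal T_{2d}$. The graph $\mathcal T_0$ is a single node, called a pump.

To build $\mathcal T_j$, take a path of $ks_j$ edges from the root, called the *spine*. For $1\le l\le k$, its $l$th *junction* is the node at distance $ls_j$ from the root. Join each junction to its own valve node, and join that valve to the root of its own copy of $\mathcal T_{j-1}$.

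Each of these valves is also a node on the larger side of a private complete bipartite graph with sides $D_j=ks_{j+1}$ and $2D_j$. This dead end takes half of the valve's transition probability, and makes its other two conductances at most $1/D_j$. Spine edges have resistance 2 or 3.

Next take *reservoirs* $0,\dots,\Lambda$. Each is a complete bipartite graph between a *core* of $M$ nodes and a set of $2M$ *ports*. For $1\le i\le\Lambda$, *stage* $i$ is a copy of $\mathcal T_{2d}$, which has $\sigma^2$ pumps, attached as follows.

- The root is joined to a private port of reservoir $i$ by a path of $s_{2d+1}$ edges.
- Each pump has $100\sigma$ *channels*. A channel is a path of two edges to a private port of reservoir $i-1$.
- All pumps are joined to one further set of $\sigma^2-100\sigma-1$ ports of reservoir $i-1$. Each pump thus has degree $\sigma^2$.

The walk starts in core 0, and $a$ lies in core $\Lambda$.

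Level $j$ of a stage has at most $k^{2d-j}\cdot4k^2s_{j+1}=4K^jk^2\sigma^3$ nodes. The whole graph therefore has $O_d(k^2\sigma^3\log\sigma)\le k^{3d+3}$ nodes. Given $n$, take $k=\lfloor n^{1/(3d+3)}\rfloor$, and reach exactly $n$ nodes by attaching a path to an unused port.

Every port has degree between $M$ and $2M$. A core node thus moves to a uniform port of its reservoir, and we may treat each core as a single node with conductance $1/2$ to each port. From pump to core, a channel has successive resistances $\sigma^2$, $M+1$ and 2.

**The rule.** To *open a valve*, raise its two edges outside the dead end to $1/4$. To *open a channel*, raise the edge from its middle node to its port to $1/4$. Even if everything is opened, the off-diagonal row sums stay at most 1, so these are valid Peskun improvements.

Order the pumps of a stage recursively, taking the copies of $\mathcal T_{j-1}$ in $\mathcal T_j$ in the order $l=k,k-1,\dots,1$. One pump in each stage is *active*, initially the first. The rule has three parts.

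1. When a pump becomes active, open the valves on its path to the root.
2. When the walk steps from an active pump into one of its channels, open that channel.
3. When the walk is in core $i-1$ and the active pump of stage $i$ has at least $\sigma$ open channels, make the next pump active instead. If there is none, the stage is *exhausted* and all tuning stops.

The estimates below concern the time before any stage is exhausted.

**The valves direct current to the active pump.** Consider a stage with active pump $z$. Let $r_j$ be the resistance of the path to $z$ from the root of the copy of $\mathcal T_j$ that contains it. Then $r_0=0$ and $r_j\le r_{j-1}+8+3ks_j$. By induction,
$$r_j+8\le4s_{j+1}/K .$$

Ground all pumps of the stage and inject a unit current at the root. The voltage at a node of the path to $z$ is at most the resistance of the rest of that path. At level $j$, current can leave the path in two ways.

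- The spine beyond the junction used by the path takes at most $(r_{j-1}+8)/s_j\le4/K$.
- The valves nearer to the root are still closed, and together take at most $kr_j/D_j\le4/K$.

Hence at most $16d/K=1/20$ of the current reaches pumps other than $z$.

**Crossing a stage.** Let $b$ and $b'$ be the cores $i-1$ and $i$. Let $R_*\ge s_{2d+1}$ be the resistance of the path from the root of stage $i$ to $b'$. It is the same in all stages.

Delete the channels of $z$, and reduce the network of this stage to an equivalent network on $\{b,z,b'\}$ with conductances $C(\cdot,\cdot)$. Then
$$\frac1{2R_*}\le C(b',z)+C(b',b)\le\frac1{R_*},\qquad C(b',b)\le\frac1{20R_*},\qquad C(b,z)\le\frac2\sigma. \tag{8}$$
The first bounds hold because $r_{2d}\le R_*$. For the second, a walk from $b'$ that reaches $b$ before $z$ must reach another pump before $z$. By the current estimate, this has probability at most $1/20$. For the third, current can leave $z$ only through its edges to ports, of total conductance at most $\sigma^2/M$, or through at most two spine segments, each of resistance at least $2\sigma$.

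Observe the walk at its visits to cores and active pumps. Write the probability of a move from $v$ to $v'\neq v$ as $q(v,v')/M$ if $v$ is a core, and as $q(v,v')$ if $v$ is a pump. Moves that avoid the channels of $z$ meet no update on the way, and so contribute $C(v,v')$ to $q(v,v')$.

The channels of $z$ contribute only to $q(b,z)$ and $q(z,b)$. Whenever the walk leaves $b$, fewer than $\sigma$ of them are open. A channel entered from $z$, however, always behaves as an open one, with resistance $\sigma^2+6$. Therefore
$$q(b,z)\le\frac2\sigma+\frac\sigma{\sigma^2}+\frac{100\sigma}M=\frac4\sigma,\qquad q(z,b)\ge\frac{100\sigma}{\sigma^2+6}\ge\frac{80}\sigma. \tag{9}$$

By (8) and (9), the next core visited from $z$ is $b'$ with probability at most $\sigma/(80R_*)\le1/2$. So the next core visited from $b$ is $b'$ with probability at most
$$\frac1M\Big(\frac1{20R_*}+\frac4\sigma\cdot\frac\sigma{80R_*}\Big)=\frac1{10MR_*}.$$
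In the other direction, the next core visited from $b'$ is $b$ with probability at least $1/(4MR_*)$.

**Counting steps.** Follow the first $\sigma^7$ excursions between successive visits to cores. Stop early if core $\Lambda$ is reached or a stage is exhausted.

Let $J$ be the index of the current core. For $0<J<\Lambda$, a step down is at least twice as likely as a step up, so the expected change of $2^J$ is nonpositive. At $J=0$ it is at most 1. We therefore stop at core $\Lambda$ with probability at most $(1+\sigma^7)/2^\Lambda\le1/10$.

By (8) and (9), an excursion reaches an active pump with probability at most $5/(\sigma M)$. After a channel is opened, the walk reaches the core before returning to the pump with probability $\sigma^2/(\sigma^2+6)\ge1/2$. The expected number of channels opened is thus at most
$$\sigma^7\cdot\frac5{\sigma M}\cdot2=\frac{\sigma^3}{10}.$$
Exhausting a stage requires $\sigma^3$ openings, so it has probability at most $1/10$.

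Hence $T_a\ge\sigma^7=k^{7d}$ with probability at least $4/5$. The choice of $d$ and $k$ gives $\mathbb E\{T_a\}\ge n^{7/3-\varepsilon}$ for large $n$. ■

*Remark 2:* Since $T_a\le T_{\rm cov}$, Theorems 3 and 4 show that the worst expected hitting and cover times are both $n^{7/3+o(1)}$. Yet each matrix used in Theorem 4, if frozen, has all mean hitting times at most $6n^2$. □

## V. Conclusion

Peskun improvements that depend on the trajectory can slow a walk down polynomially. Relative to the largest commute time of the initial chain, the worst loss is of order $\sqrt n$, and greedy on-the-fly tuning of the MH chain attains it. For the MH chain with uniform target and simple random walk proposals, arbitrary tuning raises the worst-case exponent of hitting and cover times from $2$ to exactly $7/3$. Deferring updates until the agent returns home avoids both losses. The rule in Theorem 4 is not greedy, and we leave open whether a greedy walk from this chain can have expected hitting time of larger order than $n^2$.
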